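# An exponential oracle complexity gap between the limit of the CQ algorithm and the minimum norm solution of the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a split feasibility problem in $\mathbb R^d$ whose solution set contains a ball of radius $\rho\le1$ centered in the unit ball, and whose output set is given by an exact oracle. The minimum norm solution can be found to fixed accuracy with $O(d^2\log(2/\rho))$ projections. It lies within distance $1$ of the limit of the CQ algorithm started at the origin. We prove that, in the worst case, this estimate of the limit cannot be improved cheaply. For fixed $\varepsilon\in(0,1)$ and small $\rho$, locating the limit within $1-\varepsilon$ takes more than $\rho^{-2+\varepsilon}$ oracle calls, already in dimension polylogarithmic in $1/\rho$. The exponent $2$ is optimal. For $\rho=2^{-d}$ and large $d$, more than $2^{d^{1/9}}$ calls are needed. These bounds hold for randomized procedures that know the solution set and can solve any implicit hybrid steepest descent equation in one call. They also apply to alternating projections and to gradient descent on smooth convex functions.

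**Keywords:** Split feasibility problem, CQ algorithm, hybrid steepest descent method, minimum norm solution, variational inequality, oracle complexity.

**2020 MSC:** 47J25, 47H09, 47J20, 90C25, 90C60.

## 1. Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [7] asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1.1}$$

Assume that $\Gamma\ne\emptyset$ and $\|A\|\le1$. Byrne's CQ algorithm [6] is

$$x_{n+1}=Tx_n,\qquad T=P_C[I-\gamma A^*(I-P_Q)A],\qquad 0<\gamma<2.\tag{1.2}$$

This iteration and its Krasnosel'skii–Mann relaxation [22] converge weakly to a point of $\Gamma$. The convergence theorems do not say which point.

Building on Yamada's hybrid steepest descent method [23], Jung [16] studied the implicit and explicit schemes

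$$x_t=TP_C[t\sigma Vx_t+(I-t\mu F)x_t],\tag{1.3}$$

$$x_{n+1}=TP_C[\alpha_n\sigma Vx_n+(I-\alpha_n\mu F)x_n].\tag{1.4}$$

Here $F$ is Lipschitz and strongly monotone, $V$ is Lipschitz, and the constants make $\sigma V+I-\mu F$ a contraction. The first scheme converges strongly as $t\to0$, and the second when $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Their common limit is identified by

$$x^*\in\Gamma,\qquad\langle(\mu F-\sigma V)x^*,x-x^*\rangle\ge0\quad\text{for all }x\in\Gamma.\tag{1.5}$$

For $\mu F=I$ and $V=0$, it is the minimum norm solution $x^\dagger$; see also [24].

In finite dimensions weak and strong convergence coincide, so what (1.3) and (1.4) gain over (1.2) is a description of the limit. Can the limit $x^\infty$ of (1.2), with $x_0=0$, be described as well, at least roughly? For example, can one examine the problem and then choose $F$ and $V$ so that the solution of (1.5) is close to $x^\infty$? Nonexpansiveness of $T$ gives one estimate:

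$$\|x^\infty-x^\dagger\|\le\|x^\dagger\|.\tag{1.6}$$

Several earlier results bear on this question. Lemaire [17] described the limit of steepest descent by an asymptotic variational principle. Baillon, Combettes and Cominetti [2] excluded a universal variational description of projection cycles for three or more sets. Dauber, Feder, Koren and Livni [9] excluded certain classes of implicit regularizers for gradient methods. Chatziafratis, Roughgarden and Wang [8] showed that online gradient descent, whose objective changes from step to step, can simulate polynomial space computations. The classical oracle lower bounds [21] concern finding any solution, which is easy in low dimension.

In this paper we show that (1.6) is, in the worst case, essentially all that can be learned efficiently. Suppose that $\Gamma\subset\mathbb R^d$ contains a ball of radius $\rho$ centered in the unit ball, so that (1.6) locates $x^\infty$ within $1$. Theorem 3.3 shows that, for fixed $\varepsilon$ and small $\rho$, accuracy $1-\varepsilon$ costs more than $\rho^{-2+\varepsilon}$ calls to an exact oracle for $Q$. This happens in dimensions where $x^\dagger$ costs only polylogarithmically many calls. It remains true if $\Gamma$ is known and each equation (1.3) is solved at unit cost. Theorem 3.1, proved by standard methods, gives a matching exponent. For $\mu F=I$ and $V=0$, the condition $\sum\alpha_n=\infty$ is exactly what separates the cheap limits of (1.4) from the expensive ones (Corollary 3.6).

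The proof has two obstacles. A nonexpansive iteration cannot amplify a small hidden event, and low dimension does not supply a fresh orthogonal direction for every step. We make the iteration divide a vector of norm almost $1$ into exponentially many small pieces. Each piece reads one value of a hidden polynomial. The pieces are then recombined, with almost no loss of norm, into a vector that encodes a sum of these values. Nearly orthogonal address vectors allow the same coordinates to be reused.

Several ingredients are borrowed. The recombination follows the sum-check recursion [18], whose query lower bound is from [1, 15]. The address vectors are polynomial graphs, as in [10]. Turning a vector by many small projections is the mechanism of Hundal's example [14] and its successors [3, 4], and the link between projections and proximal steps appears in [3]. Convex functions with prescribed descent curves are constructed in [11].

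Our curves are exponentially long in a power of $d$; see [13, 19] for length bounds. We recall that exponentially long gradient curves have been announced by Bubeck and coauthors, and we claim no novelty for that feature.

## 2. Preliminaries and lemmas

We write $B(\bar x,\rho)$ for a closed ball, $\|\cdot\|_\infty$ for the maximum norm, and $a_+=\max\{a,0\}$. If $\|A\|\le1$, then $A^*(I-P_Q)A$ is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}(Ax,Q)^2$. Thus $I-\gamma A^*(I-P_Q)A$ is nonexpansive for $0\le\gamma\le2$. For a consistent problem, the fixed point set of $T$ is $\Gamma$ [22].

**Lemma 2.1** ([20]). *If a nonexpansive mapping $T$ fixes every point of $B(\bar x,\rho)$, then*

$$\|Tx-\bar x\|^2\le\|x-\bar x\|^2-2\rho\|x-Tx\|.$$

*In particular, every orbit of $T$ has finite length and converges.*

*Proof.* For $Tx\ne x$, expand $\|Tx-y\|^2\le\|x-y\|^2$ at $y=\bar x+\rho(x-Tx)/\|x-Tx\|$. ∎

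Let $M$ be a monotone, possibly set-valued, operator on $\mathbb R^d$. A continuous, piecewise $C^1$ curve $y$ is a *$\Delta$-trajectory* of $M$ if, at each time other than a break point, there is a point $\tilde y$ with

$$\|y(t)-\tilde y\|\le\Delta,\qquad-\dot y(t)\in M\tilde y.$$

**Lemma 2.2.** *Suppose that $0\in Mx$ for all $x\in B(\bar x,\rho)$, and let $\Delta\le\rho/2$.*

1. *A $\Delta$-trajectory starting in $B(\bar x,1)$ has length at most $1/\rho$.*
2. *Two $\Delta$-trajectories $y,z$ starting at the same point of $B(\bar x,1)$ satisfy $\|y(t)-z(t)\|^2\le8\Delta/\rho$.*

*Proof.* Monotonicity, tested against all points of the ball, gives $\langle-\dot y,\tilde y-\bar x\rangle\ge\rho\|\dot y\|$. Hence

$$\frac d{dt}\|y-\bar x\|^2\le-2(\rho-\Delta)\|\dot y\|\le-\rho\|\dot y\|,$$

which proves the first assertion. Since $\langle\dot y-\dot z,\tilde y-\tilde z\rangle\le0$, we also have

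$$\frac d{dt}\|y-z\|^2\le4\Delta(\|\dot y\|+\|\dot z\|).$$

Integration gives the second assertion. ∎

The next lemma turns a vector through a right angle with little loss.

**Lemma 2.3.** *Let $K\ge10$ be an integer and $\delta=1/K$. There are $\kappa\in[1-5\delta,1)$ and points*

$$w_0=(1,0),\ w_1,\ \dots,\ w_{K+2}=(0,\kappa)$$

*in $[0,1]^2$ with the following properties. Each $g_i=w_{i-1}-w_i$ has a nonnegative first coordinate and satisfies $0<\|g_i\|\le1$. The half-plane $D_i=\{w:\langle g_i,w-w_i\rangle\le0\}$ contains*

- *the points $w_j$ with $j\ge i$;*
- *the rectangle $[0,\delta]\times[0,\kappa]$;*
- *the disc $B(0,\delta^2)$.*

*Proof.* Put $\beta=\pi/(2K)$ and $\kappa=(1-\delta)\cos^K\beta-2\delta$. Since $\cos^K\beta\ge1-\pi^2\delta/8$, we have $\kappa\ge1-5\delta$. Define

$$w_i=(\delta,0)+(1-\delta)\cos^i\beta\,(\cos i\beta,\sin i\beta)\quad(0\le i\le K),\qquad w_{K+1}=(0,\kappa+\delta).$$

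For $1\le i\le K$ we obtain

$$g_i=(1-\delta)\cos^{i-1}\beta\,\sin\beta\,(\sin i\beta,-\cos i\beta),$$

$$D_i=\{(\xi,\eta):(\xi-\delta)\sin i\beta\le\eta\cos i\beta\}.$$

This half-plane contains $w_i,\dots,w_K$ and $[0,\delta]\times[0,\infty)$. Its boundary has distance $\delta\sin i\beta\ge\delta^2$ from the origin.

Finally, $g_{K+1}=(\delta,\delta)$ and $g_{K+2}=(0,\delta)$. Thus $D_{K+1}=\{\xi+\eta\le\kappa+\delta\}$ and $D_{K+2}=\{\eta\le\kappa\}$, and both have the required properties. ∎

**Lemma 2.4** (cf. [1, 15]). *Let $\mathbb F$ be a finite field and let $S\subset\mathbb F$ have $m$ elements. Let $\mathcal P$ be the space of polynomials in $L$ variables of degree at most $2m-2$ in each variable. Suppose that a deterministic procedure adaptively reads fewer than $m^L$ values of a uniformly random $p\in\mathcal P$. Conditionally on what it has read, $\sum_{u\in S^L}p(u)$ is uniform on $\mathbb F$.*

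*Proof.* Fix a possible transcript, and let $Z$ be the set of points read. By counting dimensions, some nonzero polynomial $p_1$ of degree less than $m$ in each variable vanishes on $Z$. It is nonzero at some $u\in S^L$.

Multiply $p_1$ by the Lagrange polynomial of $u$ on the grid $S^L$. The product belongs to $\mathcal P$, vanishes on $Z$, and has nonzero sum over $S^L$. The sum is therefore a nonconstant affine function on the affine space of polynomials consistent with the transcript. ∎

## 3. Iterative algorithms and their limits

The following conventions are used in this section.

- For $0<\rho\le1$, the class $\mathcal S(d,\rho)$ consists of the SFPs with $H_1=\mathbb R^d$ and $\|A\|\le1$ such that $\Gamma\supset B(\bar x,\rho)$ for some $\|\bar x\|\le1$.
- The step $\gamma\in(0,2)$ is fixed, and $x^\infty$ is the limit of (1.2) with $x_0=0$.
- A *procedure* knows $d$, $\rho$, $\gamma$, $C$ and $A$. It may use unlimited computation and randomness.

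A procedure learns about $Q$ through calls of two kinds, both answered exactly.

**(O1)** Given $w\in H_2$, return $P_Qw$.

**(O2)** Given a contraction $W:C\to\mathbb R^d$ and $\gamma'\in(0,2]$, return the fixed point of $P_C[I-\gamma'A^*(I-P_Q)A]P_CW$.

Thus one call of (O2) solves (1.3) for any admissible $F,V,\mu,\sigma$ and any $t\in(0,1)$, however small.

We begin with the upper bounds.

**Theorem 3.1.** *Let $0<\varepsilon<1$. On $\mathcal S(d,\rho)$, deterministic procedures using only* (O1) *can find*

1. *a solution within $\varepsilon$ of $x^\dagger$ with $O\big(d^2\log(2/(\varepsilon\rho))\big)$ calls;*
2. *a solution within $\varepsilon$ of $x^\infty$ with at most $12\varepsilon^{-2}\rho^{-2}+1$ calls.*

*Proof.* The operator $M=I-T$ is monotone, has zero set $\Gamma$, and costs one call to evaluate.

(1) Run the ellipsoid method [12] from $B(0,2)$. At a center $y\notin\Gamma$, keep the half-space $\langle My,x-y\rangle\le0$, which contains $\Gamma$. At a center $y\in\Gamma$, keep $\langle y,x-y\rangle\le0$, or stop if $y=0$. Each step multiplies the volume by at most $e^{-1/(2d+2)}$.

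Put $s=\varepsilon^2/4$. The ball $(1-s)x^\dagger+sB(\bar x,\rho)$ consists of solutions of squared norm at most $\|x^\dagger\|^2+\varepsilon^2$. Within the stated number of steps, one of its points is discarded. This can only happen at a feasible center of smaller norm. The feasible center $y$ of least norm therefore satisfies

$$\|y-x^\dagger\|^2\le\|y\|^2-\|x^\dagger\|^2\le\varepsilon^2.$$

(2) Put $\Delta=\varepsilon^2\rho/8$. Run (1.2) until $\|Mx_n\|\le\Delta$. By Lemma 2.1, this takes at most $1/(2\rho\Delta)$ steps and keeps the iterates in $B(\bar x,1)$. From $y_0=x_n$, continue with

$$y_{k+1}=y_k-\Delta\,My_k/\|My_k\|$$

until $My_k=0$.

Give the $k$th segment the duration $\Delta/\|My_k\|$. The resulting polygon is a $\Delta$-trajectory, so by Lemma 2.2 it has at most $1/(\rho\Delta)$ segments. Extend it as a constant after its last vertex.

The residuals of (1.2) are nonincreasing, so the linear interpolation of $x_n,x_{n+1},\dots$ is also a $\Delta$-trajectory. Lemma 2.2 places the last vertex within $(8\Delta/\rho)^{1/2}=\varepsilon$ of $x^\infty$. ∎

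Next we construct the problems used for the lower bound.

**Parameters.** Fix $\varepsilon\in(0,1)$ and integers $m\ge L\ge2$. Put $K=\lceil40(L+1)/\varepsilon\rceil$, and take $\delta,\kappa,w_i,g_i,D_i$ from Lemma 2.3. Then

$$\kappa^{2L+2}\ge1-\varepsilon/4.\tag{3.1}$$

Let $q$ be the least prime with $q\ge2mK$, so that $q\le4mK$. Put $\mathbb F=\mathbb F_q$ and $S=\{0,\dots,m-1\}$, and let $\mathcal P$ be as in Lemma 2.4. Let $\mathcal R$ be the set of univariate polynomials over $\mathbb F$ of degree at most $2m-2$. Fix

$$d\ge2Lq^4,\qquad\rho_0=\tfrac14\delta^2q^{-L/2}.\tag{3.2}$$

**Tokens.** Consider the tree whose nodes of depth $j$ are the words $v\in\mathbb F^j$, $0\le j\le L$. The children of $v$ are the words $vs$, $s\in\mathbb F$.

Reserve a separate block of $q^2$ coordinates, indexed by $\mathbb F^2$, for each combination of a depth, a last letter, and a symbol $b\in\mathbb F\cup\{*\}$. At depth zero there is no last letter. This uses $(1+Lq)(q+1)q^2<d$ coordinates. Let $e_0$ be one further coordinate vector.

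For $v=(v_1,\dots,v_j)$, the *token* $e(v,b)$ lies in the block $(j,v_j,b)$. It equals $q^{-1/2}$ times the indicator of the graph of

$$X\mapsto v_1+v_2X+\dots+v_jX^{j-1}.$$

The root $\emptyset$ uses the zero polynomial. Tokens are nonnegative unit vectors. Distinct tokens in one block have inner product at most $L/q\le\delta/2\le\kappa\delta$.

**Operations.** Each operation has an amplitude $r$ and one or more *variants* $c$. A variant has an input vector $u_c$ and an output vector $u_c'$. At a node $v$ of depth $j$, they are as follows.

| Operation | Variants | $u_c$ | $u_c'$ | $r$ |
|---|---|---|---|---|
| Split, $j<L$ | one | $e(v,*)$ | $q^{-1/2}\sum_{s\in\mathbb F}e(vs,*)$ | $\kappa^{j+1}q^{-j/2}$ |
| Read, $j=L$ | $c\in\mathbb F$ | $e(v,*)$ | $e(v,c)$ | $\kappa^{j+1}q^{-j/2}$ |
| Merge, $j<L$ | $c\in\mathcal R$ | $q^{-1/2}\sum_{s\in\mathbb F}e(vs,c(s))$ | $e\big(v,\sum_{s\in S}c(s)\big)$ | $\kappa^{2L+1-j}q^{-j/2}$ |

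The vectors $u_c,u_c'$ are orthonormal. Let $E_c(\xi,\eta)=\xi u_c+\eta u_c'$ be the associated isometry. By (3.1), every amplitude satisfies $\frac12q^{-L/2}\le r\le1$.

To *visit* a leaf, perform its read. To visit any other node, perform its split, visit its children in order, and perform its merge. Visit the root, and divide each operation into steps $i=1,\dots,K+2$. Number all the steps consecutively by $k=1,\dots,N$. Each $k$ thus determines an operation, an amplitude $r$ and an index $i$. For a leaf $v$, let $I_v$ be the set of steps of its read, and put $k_v=\max I_v$.

**The convex sets.** Choose $\zeta>0$ so small that

$$\zeta N\le1-\kappa,\qquad\zeta\le\rho_0,\qquad2\zeta\le r\|g_i\|\ \text{ for every step}.$$

Put $\lambda=\zeta^2/2$. For each step $k$ and each variant $c$ of its operation, define the affine function

$$\ell_{k,c}(x)=\frac{r\langle g_i,E_c^*x-rw_i\rangle-\zeta\big(\langle e_0,x\rangle+\zeta(N-k)\big)}{r^2\|g_i\|^2+\zeta^2}.\tag{3.3}$$

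The denominator is at most $2$. Choose $\Lambda\ge1$ such that $1+|\ell_{k,c}(x)|\le\Lambda\max\{1,\|x\|_\infty\}$ for all $k,c,x$. Set

$$\theta=\min\{\lambda/4,\,1/(3\Lambda)\},\qquad\psi_{k,c}=\theta^k+(\theta^{k-1}-\theta^k)\ell_{k,c}.$$

Then

$$\psi_{k,c}(x)\le\theta^{k-1}\Lambda\max\{1,\|x\|_\infty\},\qquad\psi_{k,c}(x)\ge0\ \Longrightarrow\ \ell_{k,c}(x)\ge-\lambda/2.\tag{3.4}$$

Let $\varphi_*$ be the pointwise maximum of the following functions:

- $0$ and $4\Lambda(\|x\|_\infty-2)$;
- all $\psi_{k,c}$ belonging to splits and merges;
- $\theta^{k_v+1}(\ell_{k,c}+\lambda)$, for every leaf $v$, every $k\in I_v$ and every $c\in\mathbb F$.

We call the functions in the last group *masks*. They will hide a leaf once its read has finished.

For an arbitrary labeling $h:\mathbb F^L\to\mathbb F$ of the leaves, put

$$\varphi_h=\max\Big\{\varphi_*,\ \max_{v\in\mathbb F^L}\max_{k\in I_v}\psi_{k,h(v)}\Big\}.$$

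Finally, fix $0<\Delta\le\rho_0/2$, put $f_h=(\Delta/\Lambda)(\varphi_h-\theta^N)$, and consider the SFP

$$C=\mathbb R^d,\qquad Ax=(x,0),\qquad Q_h=\{(x,s)\in\mathbb R^{d+1}:s\ge f_h(x)\}.\tag{3.5}$$

The set $Q_h$ is a polyhedron. The starting point will be

$$z_0=\kappa e(\emptyset,*)-\zeta Ne_0,\qquad\|z_0\|\le1.$$

Neither $z_0$ nor any of the constants depends on $h$.

**Proposition 3.2.** *The problems* (3.5) *have the following properties.*

1. *Let $h$ be given by a polynomial $p\in\mathcal P$. If $\gamma_n\in[0,2]$ and $\sum\gamma_n=\infty$, then the sequence*
$$x_0=z_0,\qquad x_{n+1}=x_n-\gamma_nA^*(I-P_{Q_h})Ax_n$$
*converges to a point within $(8\Delta/\rho_0)^{1/2}$ of $\kappa^{2L+2}e\big(\emptyset,\sum_{u\in S^L}p(u)\big)$.*
2. *The solution set is independent of $h$ and contains $B(0,\rho_0)$.*
3. *For each call* (O1) *or* (O2) *there is a set of at most four leaves, determined by the call alone, such that the answer depends only on their labels.*

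*Proof.* The argument has six steps.

**Step 1.** *The ball $B(0,\rho_0)$ is feasible for every $h$.*

The disc property in Lemma 2.3 gives $\langle g_i,w_i\rangle\ge\delta^2\|g_i\|$, and $r\delta^2\ge2\rho_0$. For $\|x\|\le\rho_0$, the numerator of (3.3) is therefore at most

$$r\|g_i\|(\rho_0-r\delta^2)+\zeta\rho_0\le-\zeta\rho_0\le-\zeta^2.$$

Thus $\ell_{k,c}(x)\le-\lambda$ for all $k,c$. By (3.4), $\varphi_h(x)=0$, and so $Ax\in Q_h$.

**Step 2.** *A reference polygon for $h=p$.*

For a node $v$ of depth $j$, put $p[v]=\sum_{u\in S^{L-j}}p(v,u)$. The *true variant* of the read at $v$ is $p(v)$. The true variant of the merge at $v$ is

$$c(X)=\sum_{u\in S^{L-j-1}}p(v,X,u)\in\mathcal R.$$

It satisfies $c(s)=p[vs]$ and $\sum_{s\in S}c(s)=p[v]$. The only variant of a split is true.

Using the true variant $c^*$ at each step, define

$$z_k=z_{k-1}-rE_{c^*}g_i+\zeta e_0.\tag{3.6}$$

An operation thus replaces $ru_{c^*}$ by $\kappa ru'_{c^*}$, passing through the vectors $rE_{c^*}w_i$.

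At depth $j$, assign the *size* $\kappa^{j+1}q^{-j/2}$ to the tokens $e(v,*)$, and the size $\kappa^{2L+2-j}q^{-j/2}$ to the others. For every variant, $ru_c$ and $\kappa ru_c'$ are sums of tokens multiplied by their sizes.

By induction from the leaves, a visit to $v$ replaces $e(v,*)$ by $e(v,p[v])$, each multiplied by its size, and leaves the other tokens as it found them. In particular,

$$z_N=\kappa^{2L+2}e(\emptyset,p[\emptyset]).\tag{3.7}$$

The order of the visits also gives two facts.

**(a)** Apart from its $e_0$ component, each $z_k$ is a nonnegative combination of tokens. The tokens present at a given positive depth belong to children of one node. Hence each block holds at most one token.

**(b)** The coefficient of a token is at most its size divided by $\kappa$ while it is being created, and at most its size afterwards. A consumed token never returns.

In particular, $\|z_k\|_\infty\le1$.

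**Step 3.** *Inequalities along the polygon.*

Call a variant *active* if it is true or belongs to a merge. These are exactly the variants whose functions $\psi_{k,c}$ occur in $\varphi_h$. We claim that every active variant satisfies

$$\ell_{k,c}(z_{k-1})\le1,\qquad\ell_{k,c}(z_k)\le0,\qquad\ell_{k,c}(z_l)\le-\lambda\quad(l>k).\tag{3.8}$$

For the true variant, the first two relations are equalities. We also claim that the third relation holds for every variant once $l$ exceeds the last step of the operation.

At $z_l$, the term involving $\zeta$ in the numerator of (3.3) contributes $-\zeta^2(l-k)$. It remains to estimate the other term.

Suppose first that the operation has finished. No token of $u_c$ is present any more. By (a), (b) and the overlap bound $\kappa\delta$, the inner product of each such token with $z_l$ is at most $\delta$ times its size. For a token of $u_c'$, the inner product is at most its size, whether its block holds that token or another one. All these inner products are nonnegative. Hence, for every variant,

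$$E_c^*z_l\in r\big([0,\delta]\times[0,\kappa]\big)\subset rD_i.$$

The first term in the numerator is then nonpositive.

Suppose next that $z_l$ is at stage $i'\in\{0,\dots,K+2\}$ of the operation itself. By (a), the relevant blocks contain only $rE_{c^*}w_{i'}$. Thus

$$E_c^*z_l=r\operatorname{diag}\big(\langle u_c,u_{c^*}\rangle,\langle u_c',u_{c^*}'\rangle\big)w_{i'}.$$

For $c=c^*$, this equals $rw_{i'}$.

For any other variant of a merge, the polynomials $c$ and $c^*$ agree at no more than $2m-2$ points. Hence $0\le\langle u_c,u_{c^*}\rangle\le\delta$. The outputs are either orthogonal or equal.

- If they are orthogonal, then $E_c^*z_l\in r([0,\delta]\times\{0\})\subset rD_i$.
- If they are equal, then $\langle g_i,E_c^*z_l\rangle\le r\langle g_i,w_{i'}\rangle$, because the first coordinate of $g_i$ is nonnegative.

Every active variant therefore satisfies

$$\langle g_i,E_c^*z_l-rw_i\rangle\le r\langle g_i,w_{i'}-w_i\rangle_+.$$

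The right side is $r\|g_i\|^2$ for $i'=i-1$, and zero for $i'\ge i$. Both claims follow.

**Step 4.** *Proof of assertion 1.*

We first check that $\varphi_h(z_l)\le\theta^l$. Consider an active function $\psi_{k,c}$.

- If $k<l$, it is negative at $z_l$, by (3.8) and (3.4).
- If $k\in\{l,l+1\}$, its value is at most $\theta^l$, by (3.8).
- If $k\ge l+2$, its value is at most $\Lambda\theta^{l+1}\le\theta^l$.

A mask of the leaf $v$ is nonpositive at $z_l$ if $l>k_v$. Otherwise its value is at most $\Lambda\theta^{k_v+1}\le\theta^l$. The two remaining functions are nonpositive at $z_l$.

The affine function $\psi_{k,c^*}\le\varphi_h$ takes the values $\theta^{k-1}$ and $\theta^k$ at $z_{k-1}$ and $z_k$. By convexity, it equals $\varphi_h$ on the segment joining them. Its gradient is thus a subgradient of $\varphi_h$ along that segment. By (3.3) and (3.6), this gradient is a positive multiple of $z_{k-1}-z_k$.

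Put $\Phi=\frac12(f_h)_+^2$ and $M=\partial\Phi$. Traverse the $k$th segment with velocity

$$\dot z=-f_h(z)\,(\Delta/\Lambda)\nabla\psi_{k,c^*}\in-Mz.$$

On the polygon, $f_h$ is positive except at $z_N$, where it vanishes. We obtain a $0$-trajectory of $M$ on $[0,\infty)$ that starts at $z_0$ and tends to $z_N$. By Step 1, $0\in Mx$ on $B(0,\rho_0)$.

Now let $y_n=A^*P_{Q_h}Ax_n$. This point minimizes $\frac12\|y-x_n\|^2+\Phi(y)$, so

$$x_n-y_n\in My_n,\qquad x_{n+1}=x_n-\gamma_n(x_n-y_n).$$

The iteration maps are nonexpansive and fix $0$, so $\|x_n\|\le1$. Since $\varphi_h\le\Lambda$ on the unit ball,

$$\|x_n-y_n\|\le\operatorname{dist}(Ax_n,Q_h)\le f_h(x_n)_+\le\Delta.$$

The segments $x_n-t(x_n-y_n)$, $0\le t\le\gamma_n\le2$, therefore form a $\Delta$-trajectory of $M$ on $[0,\infty)$. Lemma 2.2 and (3.7) give assertion 1.

**Step 5.** *At most two labels are visible near any point.*

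Let $\nu(x)$ be the set of leaves $v$ such that $\psi_{k,c}(x)\ge\varphi_*(x)$ for some $k\in I_v$ and $c\in\mathbb F$. This set does not depend on $h$. By continuity, $\varphi_h$ near $x$ depends only on the labels of $\nu(x)$.

Let $v\in\nu(x)$, with corresponding $k$ and $c$. If $\|x\|_\infty\ge3$, then

$$\varphi_*(x)\ge\tfrac43\Lambda\|x\|_\infty>\psi_{k,c}(x),$$

which is impossible. Hence (3.4) gives $\varphi_*(x)<3\Lambda\theta^{k-1}\le\theta^{k-2}$.

On the other hand, $\psi_{k,c}(x)\ge0$. By (3.4), the corresponding mask is at least $\theta^{k_v+1}\lambda/2$. Since $k\ge k_v-K-1$, we obtain

$$\theta^{k_v+2}\le\varphi_*(x)<\theta^{k_v-K-3}.\tag{3.9}$$

If two leaves are not consecutive in the order of visits, their numbers $k_v$ differ by at least $2(K+2)$. Their intervals (3.9) are then disjoint. Consequently $\nu(x)$ is empty, a single leaf, or a pair of consecutive leaves.

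The solution set of (3.5) is $\{\varphi_h\le\theta^N\}$. Where $\nu(x)$ is empty, $\varphi_h(x)=\varphi_*(x)$. Elsewhere (3.9) gives $\varphi_h(x)\ge\varphi_*(x)>\theta^N$, because the merge at the root follows every read. The solution set therefore equals $\{\varphi_*\le\theta^N\}$. Together with Step 1, this proves assertion 2.

**Step 6.** *Proof of assertion 3.*

We use the intersecting certificates argument familiar from [5]. Whether $(y,s)$ is the projection of a given point onto $Q_h$ depends only on $Q_h$ near $(y,s)$. It therefore depends only on the labels of $\nu(y)$.

For a call (O1), let the *certificate* be the projection $(y,s)$ itself. For a call (O2), let it be the triple $(x,y,s)$ satisfying

$$(y,s)=P_{Q_h}AWx,\qquad x=Wx-\gamma'(Wx-y).$$

For every labeling $h$, polynomial or not, there is exactly one valid certificate. In the second case this follows from the contraction principle. Write $\nu_h=\nu(y)$ for this certificate. It remains valid for every labeling that agrees with $h$ on $\nu_h$.

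Fix a labeling $h_0$. If $\nu_h$ and $\nu_{h_0}$ are disjoint, some labeling agrees with $h$ on the first set and with $h_0$ on the second. Both certificates are valid for it, so they coincide.

Thus $\nu_h$ always meets or equals $\nu_{h_0}$. By Step 5, every $\nu_h$ lies in the set formed by $\nu_{h_0}$ and its neighboring leaves. This set has at most four elements, and their labels determine the answer. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $0<\varepsilon<1$. There are positive constants $b_\varepsilon,\rho_\varepsilon,d_\varepsilon$ with the following property. Suppose that either*

1. *$\rho\le\rho_\varepsilon$, $d\ge(\log(1/\rho))^{b_\varepsilon}$ and $J=\rho^{-2+\varepsilon}$; or*
2. *$d\ge d_\varepsilon$, $\rho=2^{-d}$ and $J=2^{d^{1/9}}$.*

*Then there is a finite family of problems in $\mathcal S(d,\rho)$, with $C=\mathbb R^d$, $Ax=(x,0)$, polyhedral sets $Q$ and a common solution set $\Gamma$, for which the following holds. If a randomized procedure knows $\Gamma$, makes at most $J$ calls* (O1) *and* (O2) *on a uniformly random member of the family, and outputs $\hat x$, then*

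$$\Pr\big(\|\hat x-x^\infty\|\le1-\varepsilon\big)\le\varepsilon.$$

*Proof.* Take the problems (3.5) with $h=p\in\mathcal P$ and $\Delta\le\varepsilon^2\rho_0/512$. Translation by $-z_0$ moves the starting point to the origin, places the problems in $\mathcal S(d,\rho_0)$, and preserves both kinds of calls. We may therefore work in the coordinates of (3.5).

Put $\beta=\kappa^{2L+2}$ and $e_a=e(\emptyset,a)$ for $a\in\mathbb F$. By Proposition 3.2, the limit lies within $\varepsilon/8$ of $\beta e_{p[\emptyset]}$. We shall use only

$$\|x^\infty-\beta e_{p[\emptyset]}\|\le\varepsilon/4.\tag{3.10}$$

Suppose that the procedure makes fewer than $m^L/4$ calls, and fix its random choices. By Proposition 3.2, the set $\Gamma$ carries no information about $p$, and all calls can be answered by reading fewer than $m^L$ values of $p$. By Lemma 2.4, $p[\emptyset]$ is uniform on $\mathbb F$, conditionally on $\hat x$.

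If $\|\hat x-x^\infty\|\le1-\varepsilon$, then (3.1) and (3.10) show that $a=p[\emptyset]$ satisfies

$$\|\hat x-\beta e_a\|\le1-3\varepsilon/4\le(1-\varepsilon/2)\beta.\tag{3.11}$$

The mean squared distance from any point to $k$ orthogonal vectors of norm $\beta$ is at least $\beta^2(1-1/k)$. Hence, for fixed $\hat x$, at most $2/\varepsilon$ values of $a$ satisfy (3.11). The probability of success is at most $2/(\varepsilon q)$, which is at most $\varepsilon$ for large $L$. Averaging over the random choices preserves this bound.

It remains to choose $L$ and $m$. Constants below may depend on $\varepsilon$.

(1) Fix an integer $s>2/\varepsilon$ and take $m=L^s$. Then $q$ has order $L^{s+1}$, and

$$\log\frac1{\rho_0}=\Big(\frac{s+1}2+o(1)\Big)L\log L,\qquad\log\frac{m^L}4=(s+o(1))L\log L.$$

Given a small $\rho$, choose the largest $L$ for which $\rho_0\ge\rho$. Then $\log(1/\rho)$ has the same asymptotic form as $\log(1/\rho_0)$. Since $2s/(s+1)>2-\varepsilon$, we get $m^L/4>\rho^{-2+\varepsilon}$. Also $2Lq^4=O(L^{4s+5})$, so (3.2) holds for small $\rho$ with $b_\varepsilon=4s+5$.

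(2) Take $m=L$, so that $2Lq^4$ has order $L^9$. Choose the largest $L$ with $2Lq^4\le d$. Then $L$ has order $d^{1/9}$. For large $d$, we have $L^L/4>2^{d^{1/9}}$ and $\rho_0\ge2^{-d}$. ∎

Both thresholds in Theorem 3.3(1) are optimal. By (1.6), accuracy $1$ needs no calls when $\Gamma$ is known. By Theorem 3.1, every fixed accuracy is attainable with $O(\rho^{-2})$ calls.

The first consequence answers the question about (1.5) raised in the introduction.

**Corollary 3.4.** *On a random problem from Theorem 3.3, suppose that admissible $F,V,\mu,\sigma$ are chosen after at most $J$ calls. With probability at least $1-\varepsilon$, the solution of* (1.5) *has distance greater than $1-\varepsilon$ from $x^\infty$.*

*Proof.* Since $\Gamma$ is known, the procedure can output the solution of (1.5) without another call. ∎

**Corollary 3.5.** *The lower bounds of Theorem 3.3 hold, on the same families and with starting point $0$, for the limits of the following methods:*

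1. *The relaxed iteration $x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n$, where $\lambda_n\in[0,1]$ and $\sum\lambda_n=\infty$.*
2. *Alternating projections between the hyperplane $A\mathbb R^d$ and the polyhedron $Q$ in $\mathbb R^{d+1}$.*
3. *Gradient descent on the convex function $G(x)=\frac12\operatorname{dist}(Ax,Q)^2$, with steps in $[0,2]$ of divergent sum. The procedure may query values and gradients of $G$, and its proximal mappings with arbitrary parameters.*

*Proof.* Each method is an iteration covered by Proposition 3.2(1). The first has $\gamma_n=\lambda_n\gamma$. The second has $\gamma_n=1$, after the hyperplane is identified with $\mathbb R^d$. Thus (3.10) holds in all three cases.

One call (O1) gives $G(x)$ and $\nabla G(x)$. Let $x$ answer (O2) with $\gamma'=1$ and $Wx=tu+(1-t)x$. Then $y=Wx$ satisfies

$$y+\frac{1-t}t\nabla G(y)=u.$$

So one call also gives any proximal point of $G$. ∎

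Finally, take $\mu F=I$ and $V=0$ in (1.4).

**Corollary 3.6.** *Fix $\{\alpha_n\}\subset[0,1]$ with $\alpha_n\to0$, and consider*

$$y_0=0,\qquad y_{n+1}=TP_C[(1-\alpha_n)y_n].$$

1. *If $\sum\alpha_n=\infty$, the limit can be located within $\varepsilon$ on $\mathcal S(d,\rho)$ with $O\big(d^2\log(2/(\varepsilon\rho))\big)$ calls.*
2. *If $\sum\alpha_n<\infty$, Theorem 3.3 holds with $\lim y_n$ in place of $x^\infty$, for families that may depend on $\{\alpha_n\}$.*

*Proof.* In the first case $y_n\to x^\dagger$ by [16, Corollary 3.7], and Theorem 3.1 applies.

In the second case use the translated problems (3.5), and let $x_n$ be given by (1.2). Step 4 shows that $\|x_n\|\le\min\{2n\Delta,2\}$. Nonexpansiveness gives

$$\|y_{n+1}-x_{n+1}\|\le\|y_n-x_n\|+\alpha_n\|x_n\|.$$

Hence

$$\sup_n\|y_n-x_n\|\le\sum_n\alpha_n\min\{2n\Delta,2\}.$$

By dominated convergence, this is at most $\varepsilon/8$ when $\Delta$ is small enough.

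For $n\ge k$, we also have $\|y_n-T^{n-k}y_k\|\le\sum_{j\ge k}\alpha_j\|y_j\|$. The right side tends to zero with $k$, and every orbit of $T$ converges by Lemma 2.1. Thus $\{y_n\}$ is Cauchy. Its limit satisfies (3.10), up to the translation, so the proof of Theorem 3.3 applies. ∎

**Remark 3.7.** These are worst-case bounds for exact oracles. The polyhedra (3.5) are defined by a number of inequalities exponential in $L$, and some slopes are doubly exponentially small. No claim is made about polyhedra given by a short explicit list of inequalities. The exponent $1/9$ has not been optimized.
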